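\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textsc{CascadeMerge}:\\The Cost of Keeping the Order in an In-Place Merge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{MergeShuffle} algorithm combines two lists in place with a linear
number of moves, using each random bit once, but it scrambles them on the way.
This article determines, almost exactly, the cost of keeping their order. We
treat three problems: the random riffle, merging without redundant
comparisons, and stable partition with one test per item. Items are
indivisible, only their moves are counted, and the workspace is $K$ bits and
$K$ cells, with $\log^3 n\le K\le n$. Our algorithm \textsc{CascadeMerge}
solves all three problems in $O(n+n\log n/\log^2K)$ moves. For $n$ a power of
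two and lists of equal length, we prove a worst-case lower bound that matches
this when $\log K\ge\log\log n\cdot\log\log\log n$, and is within a factor
$O(\log\log\log n)$ of it otherwise. Thus a linear number of moves is possible
exactly when $K=2^{\Omega(\sqrt{\log n})}$.

A second algorithm, \textsc{RingMerge}, shows that the average case is easier:
a uniformly random interleaving of two lists of equal length takes $O(n)$
expected moves with polylogarithmic workspace.
\end{abstract}

Interleaving two lists, and splitting one list into two, are the basic steps
of \textsc{MergeSort}, of radix sort, and of the divide-and-conquer generators
of random permutations. With a second array, either step takes one binary
decision and a constant number of moves per item.

Bacher, Bodini, Hollender and Lumbroso~\cite{BBHL} observed that for shuffling
the second array is unnecessary. Their merging loop flips a coin to choose a
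list. If it chooses the second list, it swaps the two front items, which sends
the front of the first list to its back. This is harmless when the lists are
already in random order. Likewise, the splitting step of Rao~\cite{Rao} and
Sandelius~\cite{San} is easy to do in place because it need not be stable.
Later in-place shuffles~\cite{Pen,HM,GS} also aim at a full random
permutation, and have no order to preserve.

When order matters, as in a riffle of cards or in \textsc{MergeSort} itself,
the loop is no longer correct. Can it be repaired? That is, can an algorithm
use each decision once, forget it, and still interleave two lists in place
with a linear number of moves? We show that the answer is yes on average and
no in the worst case.

\paragraph{The read-once model.}
An interleaving is a word $w\in\{0,1\}^n$. The item in \emph{position} $z$ of
the interleaved list has \emph{letter} $w_z$ and \emph{tag}
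$\nu_w(z)=(w_z,a)$, where $z$ is the $a$-th occurrence of that letter. Merging
takes an array ordered by tags to an array ordered by positions. Splitting
does the reverse.

A \emph{machine with memory $K$} has the $n$ array cells, $K$ spare cells, and
at most $2^K$ control states. Each state prescribes either a \emph{move},
which copies one cell to another and has one successor state, or a binary
\emph{question}, which has two, or a halt. The machine may depend arbitrarily
on the input sizes, and only moves are charged. The three problems differ in
their questions.
\begin{itemize}
\item \emph{Riffle.} Questions are fair coin flips. The machine must halt
almost surely, with a uniformly random interleaving of the two lists.
\item \emph{Merge.} The lists are sorted, keys are distinct, and questions are
comparisons. No comparison may be \emph{redundant}, that is, implied by the
earlier outcomes and the order of the lists.
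\item \emph{Split}, or stable partition. A question asks for the letter of the
item in a given cell. Every item is asked about exactly once.
\end{itemize}
Logarithms are in base two, and $n$ is sufficiently large.

\paragraph{Prior work on in-place merging.}
Without the read-once condition, linearly many moves and a constant number of
words suffice. This is due to Kronrod~\cite{Kro} for merging (see
also~\cite{GKP}) and to Katajainen and Pasanen~\cite{KP} for stable partition.
These algorithms examine items again in order to recover an order that they
have disturbed. A riffle cannot do so. Nor can the C++ function
\texttt{stable\_partition}, which must apply its predicate exactly $n$ times,
and is allowed $n\log n$ swaps when memory is short~\cite{ISO,Ste}.

Methods based on rotations make $O(n\log n)$ moves~\cite{DD,Sie}. Methods
based on the perfect shuffle were proposed in~\cite{EM}; a variant thought to
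be linear was later found to be superlinear even on average~\cite{ES}. Page
tables give linear cost with memory about $\sqrt n$ (see~\cite{MNW}), and
several levels of pages give $O(n\log n/\log K)$. That bound is linear only
for $K=n^{\Omega(1)}$. We know of no better published upper bound for the
three problems, and of no published superlinear lower bound.

\paragraph{Results.}
The paging bound can be divided by a second factor $\log K$, and essentially
by no more.

\begin{theorem}\label{thm:worst}
Let $\log^3n\le K\le n$.
\begin{enumerate}
\item[(a)] Riffle, merge and split can be solved with memory $K$ so that every
run makes
\[O\Bigl(n+\frac{n\log n}{\log^2K}\Bigr)\]
moves. One spare cell suffices, and the merge makes at most $n+K$ comparisons.
\item[(b)] Let $n$ be a power of two and, for riffle and merge, let both lists
have length $n/2$. Every machine with memory $K$ for one of the three problems
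has a run with
\[\Omega\Bigl(n+\frac{n\log n}{\log K\,(\log K+\log\log K\cdot\log\log n)}\Bigr)\]
moves. For split, this holds even if $K$ repeated questions are allowed.
\end{enumerate}
\end{theorem}

The bounds agree when $\log K\ge\log\log n\cdot\log\log\log n$, and they place
the threshold for linear cost at $K=2^{\Theta(\sqrt{\log n})}$. For smaller
$K$ they differ by a factor $O(\log\log\log n)$, which we have not been able
to remove. Up to this factor, the cost with polylogarithmic memory is
$n\log n/(\log\log n)^2$.

\begin{theorem}\label{thm:avg}
Let both lists have length $n/2$. Riffle, and merge when all interleavings are
equally likely, can be solved with memory $O(\log^7n)$ in $O(n)$ moves, both
on average and with probability $1-n^{-\omega(1)}$. The merge makes
$n+O(\log^3n)$ comparisons.
\end{theorem}

We use two published results. First, the perfect shuffle of two adjacent lists
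of equal length can be done with linearly many moves and a constant number of
words~\cite{EM,Jain}. The second is McDiarmid's inequality~\cite{McD}: if
$\Phi$ is a function of independent variables, and changing the $i$-th changes
$\Phi$ by at most $c_i$, then each of the events $\Phi\ge\mathbb E\Phi+t$ and
$\Phi\le\mathbb E\Phi-t$ has probability at most $\exp(-2t^2/\sum c_i^2)$.

\section{The \textsc{CascadeMerge} algorithm}

A merge vacates two sequences of consecutive cells, one in each list. Each
sequence is a suitable place for the output of another merge. We therefore run
many merges at once, arranged in a binary tree of depth $D$, and let each
write into the cells vacated by its parent. Only the output of the root, a
fraction $1/D$ of the items, needs paging.

\subsection{Moving and Storing Blocks}

A \emph{block} is a sequence of items in consecutive cells. The next two
lemmas use familiar ideas: rotation by block swaps, and blocks of
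geometrically increasing sizes, as in resizable arrays~\cite{TZ}.

\begin{lemma}\label{lem:blocks}
If $m\le n$ consecutive cells are cut into $J$ blocks, the blocks can be put
in any prescribed order with at most $m$ swaps and $O(J\log n)$ bits.
\end{lemma}

\begin{proof}
Let $X$ be the block that should come first and $Y$ the block that does. If
$X=Y$, discard it. Otherwise exchange their first $\min(|X|,|Y|)$ items. Each
swap puts an item in its final cell. In the unfinished part, $X$ and $Y$ are
replaced by at most two blocks: the displaced part of $Y$, and the rest of the
longer block. Repeat.
\end{proof}

A \emph{store} maintains several lists. The operation \textsc{Append} hands it
a new cell, whose item is to be added to the end of a specified list. The
store may only swap the contents of cells that it has been handed.

\begin{lemma}\label{lem:store}
Let $k\ge2$, and suppose the handed cells always form at most $J$ intervals. A
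store can keep each list in $O(Jk\log n)$ blocks, with at most $\log_kn$ swaps
per item, amortized.
\end{lemma}

\begin{proof}
Call an interval \emph{aligned} if it has the form $(ak^i,(a+1)k^i]$. Each
list is a sequence of aligned blocks of non-increasing sizes, and a new item
is a block of size~$1$.

Suppose a list has $(2J+1)k$ blocks of size $k^i$. They meet at least $2J+1$
aligned intervals of size $k^{i+1}$, so one of these intervals, $I$, consists
entirely of handed cells. Since $I$ contains a block of size $k^i$, it meets
no larger block. Exchange the $k$ aligned subintervals of $I$, in turn, with
the first $k$ blocks of size $k^i$ of the list, and fuse these blocks. All
other blocks remain intact and aligned. The cost is at most one swap per fused
item, and an item is fused at most $\log_kn$ times.
\end{proof}

\subsection{The Cascade}

Let $k=2^D$, and cut the positions into $k^2$ intervals of nearly equal
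length, called \emph{pages}. The operation \textsc{Read} returns the letter
and the cell of the first unread item of a page. For split, this is one
question. For the other two problems we first find the number of $1$'s in each
page, which locates its two sublists.

For riffle, draw a uniform word with the required letter counts, one letter at
a time, and keep only the count of each page. \textsc{Read} then draws a
letter without replacement from those left in the page. Each draw has a
rational probability, and is made exactly by comparing coin flips with its
binary expansion.

For merge, find the counts by $k^2$ binary searches, and let \textsc{Read}
compare the fronts of the two sublists if both are nonempty. We record the
$O(k^2\log n)$ outcomes of the searches, and skip any comparison that they
imply. No other redundancy is possible. Indeed, an outcome $A_i<B_j$ is
implied only by an earlier outcome $A_{i'}<B_{j'}$ with $i'\ge i$ and
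$j'\le j$. An outcome of \textsc{Read} has $i'<i$ if it comes from the same or
an earlier page, and $j'>j$ if it comes from a later page. The outcome
$B_j<A_i$ is symmetric.

\begin{algorithm}[ht]
\caption{The \textsc{CascadeMerge} algorithm, for riffle and merge.}
\label{alg:cascade}
\begin{algorithmic}[1]
\Procedure{CascadeMerge}{$T$, $D$}
\State Give a different page to each binary string of length less than $D$
\Repeat \Comment{One round.}
  \State $v\gets$ the empty string
  \For{$j=1$ \textbf{to} $D$}
    \State $(x,c_j)\gets$ \Call{Read}{page of $v$}; \quad $v\gets vx$
  \EndFor
  \State $(T[c_1],\dots,T[c_D])\gets(T[c_2],\dots,T[c_D],T[c_1])$
    \label{line:shift}
  \State \Call{Append}{$c_D$}\label{line:append}
    \Comment{The store has a single list.}
  \State Replace each exhausted page by an unused one
\Until{some string is left without a page}
\State Read the remaining items page by page, and append each in its own cell
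  \label{line:rest}
\State Put all blocks in their final order by Lemma~\ref{lem:blocks}
  \label{line:final}
\EndProcedure
\end{algorithmic}
\end{algorithm}

For split, we make three changes to Algorithm~\ref{alg:cascade}.
Line~\ref{line:shift} shifts in the opposite direction.
Line~\ref{line:append} appends $c_1$ to a list indexed by $v$.
Line~\ref{line:rest} appends each item to a list indexed by its letter. In
both versions, unread items do not move.

\begin{lemma}\label{lem:cascade}
The handed cells always form $O(k^3)$ intervals. Before
line~\ref{line:final}, the array consists of $O(k^5\log n)$ blocks, each of
which is a stretch of the desired output.
\end{lemma}

\begin{proof}
An \emph{epoch} is a maximal sequence of rounds with the same assignment of
pages. There are at most $k^2$ epochs. In one epoch, the items read by a
string $v$ have consecutive positions, and those among them with letter $x$
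have consecutive tags. Call the latter the \emph{strand} $(v,x)$. If $|vx|<D$,
then $vx$ reads in exactly the rounds in which $v$ reads the letter $x$.

When merging, a strand starts in consecutive cells, and the items read by $vx$
are moved, in order, into the cells of the strand $(v,x)$. When splitting, the
items read by $vx$ start in consecutive cells, and the strand $(v,x)$ is moved
into them. Either way we obtain a stretch of the output, which is not touched
again before line~\ref{line:final}.

The cells handed to the store in an epoch are those of $k$ strands when
merging, and those of the items read by the root when splitting. The items
appended form at most $k$ stretches of the output. Line~\ref{line:rest}
concerns at most $k$ pages, and adds $O(k)$ intervals and stretches. Finally,
apply Lemma~\ref{lem:store} to at most $k+2$ lists, with $J=O(k^3)$.
\end{proof}

\subsection{Number of moves of \textsc{CascadeMerge}}

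There are at most $n/D$ rounds, and line~\ref{line:shift} makes at most $D+1$
moves in each. The store receives one item per round and $O(n/k)$ items in
line~\ref{line:rest}, at a cost of $O(\log n/D)$ each. Line~\ref{line:final}
costs $O(n)$. The total is
\[O(n)+O\Bigl(\frac nD\cdot\frac{\log n}{D}\Bigr).\]
The tables of pages, strands and blocks take $O(k^5\log^2n)$ bits, and at the
end they determine the destination of every block. With
$D=\lfloor\frac1{16}\log K\rfloor$, this is $O(K^{5/16+2/3})=o(K)$ bits.
Theorem~\ref{thm:worst}(a) follows.

\section{\textsc{RingMerge}}

For a random word, the store can be replaced by a cheaper structure. In this
section $k=2^D$ satisfies $\log n\le k<2\log n$. The \emph{key} of a round is
the final value of $v$, read as a number in $\{0,\dots,k-1\}$.

\subsection{The Buffer}

\paragraph{Rationale.}
If the keys came in cyclic order, the outputs of the root would be dealt into
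$k$ piles in turn, and perfect shuffles would restore their order. Random keys
deviate from this order by about $\sqrt t$ in $t$ rounds. We absorb the
deviations in nested zones of sizes about $n^{1/2},n^{1/4},\dots$, at a cost
of $O(\log\log n)$ moves per round. There are only $O(n/\log\log n)$ rounds.

\paragraph{Construction.}
Put $p_0=n$, $q_i=\lceil k\sqrt{p_i}\rceil$ and $p_{i+1}=kq_i$, and stop at the
first $L$ with $p_L\le k^6$. Since $p_{i+1}\le2k^2\sqrt{p_i}$, we have
$L=O(\log\log n)$, and $q_{i+1}\le q_i/2$ for $i<L$.

The buffer holds $k$ queues in $kq_0$ cells, all of them full. \emph{Zone}~$i$
consists of its first $kq_i$ cells, and holds a front portion of each queue.
Zone $L$ is organized as $k$ linked lists, with the links in control memory.
For $i<L$, the cells of zone $i$ outside zone $i+1$ are divided into $k$
circular arrays, or \emph{rings}, one per queue and possibly empty. Initially
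each queue has $q_i$ items in zone $i$.

An operation pops one queue and pushes onto one queue. The popped item leaves
a free cell in zone $L$. The pushed item replaces the oldest item in the
outermost nonempty ring of its queue. That item replaces the oldest item of
the next ring, and so on, until the last one goes to the free cell. This takes
$O(L+1)$ moves.

Every $p_{i+1}$ operations, zone $i<L$ is \emph{rebuilt} by
Lemma~\ref{lem:blocks}, so that each queue again has exactly $q_j$ items in
each zone $j>i$. This costs $O(kq_i)=O(p_{i+1})$ moves. Call the buffer
\emph{healthy} if each queue has at least $q_i/2$ items in each zone $i$. In a
healthy buffer, every pop and every rebuild is possible.

\subsection{Correctness}

\textsc{RingMerge} treats the first $kq_0$ positions as an extra page. It puts
their items in order at the front of the array, by Lemmas~\ref{lem:store}
and~\ref{lem:blocks}, and uses them as the initial buffer. It then runs the
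cascade on the other positions, with line~\ref{line:append} changed as
follows. In round $t=0,1,\dots$, the output $o_t$ of the root is pushed onto
queue $t\bmod k$, and the queue named by the key is popped into $c_D$. The
loop also stops if the buffer is no longer healthy. Line~\ref{line:rest} is
unchanged.

Consider the items popped from queue $j$, followed by those still in it. They
are its $q_0$ initial items, followed by the $o_t$ with $t\equiv j\pmod k$.
The popped items occupy one strand per epoch, so this sequence lies in
polylogarithmically many known blocks. Set aside fewer than $k$ of the last
$o_t$, and use Lemma~\ref{lem:blocks} to gather the others into $k$ adjacent
lists of equal length, ordered by residue.

One perfect shuffle of this region turns the residue classes modulo $k$ into
the classes modulo $k/2$. After $D$ perfect shuffles the $o_t$ are in order.
The array now consists of polylogarithmically many stretches of the output,
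and line~\ref{line:final} finishes. The memory used is
$O(k^5\log^2n)=O(\log^7n)$, and the binary searches make $O(\log^3n)$
comparisons.

\subsection{Average number of moves}

The extra page costs $O(n+kq_0\log n)=O(n)$. The buffer operations and
rebuilds cost $O((L+1)n/D)=O(n)$. The perfect shuffles cost
$O(D\cdot n/D)$. If the buffer stays healthy, line~\ref{line:rest} costs
$O((n/k)\log n)=O(n)$; otherwise it costs $O(n\log n)$. It remains to bound
the probability of the second case.

Suppose first that $w$ is uniform in $\{0,1\}^n$. Each position read is new,
and is determined by the letters read earlier. So the keys are independent and
uniform; extend them by further such keys after the loop stops. The number of
items of a queue in zone $i$ was equal to $q_i$ at most $p_i$ rounds ago, and
has changed since then only through pushes and pops. In $t\le p_i$ given
consecutive rounds, the queue receives at least $t/k-1$ pushes. It undergoes
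more than $t/k+q_i/3$ pops with probability at most
\[\exp\bigl(-2q_i^2/(9p_i)\bigr)\le\exp(-2k^2/9).\]
A union bound over queues, zones and intervals of rounds shows that the buffer
stays healthy with probability $1-n^{-\omega(1)}$. Conditioning on a balanced
word multiplies the failure probability by $O(\sqrt n)$. This proves
Theorem~\ref{thm:avg}.

\section{The lower bound}

We now prove Theorem~\ref{thm:worst}(b). Let $Q$ be the least power of two
that is at least $K^2$.

\paragraph{Rationale.}
A machine that forgets its decisions must keep its items in one of few
layouts. The layouts at two times pair the tags consumed in between with the
positions that inherit their cells. Unless the two members of a pair are
treated at about the same time, an extra move is needed. The cascade
synchronizes all pairs but a fraction $1/D$. We show that a fraction
$\Omega(1/\log K)$ is always left over, at each of many time scales. The
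charging of consecutive accesses to time scales follows P\u{a}tra\c{s}cu and
Demaine~\cite{PD}, and the pairing is constructed as in the involution
principle of Garsia and Milne~\cite{GM}.

\subsection{A Random Word}

By Theorem~\ref{thm:avg}, a uniform word will not do. We use midpoint
displacement to obtain a drift at every scale. Let $\beta=1/(8\log n)$. For
each dyadic interval $B\subseteq(0,n]$ of length at least $2$, draw $\xi_B$
independently and uniformly in $[-\beta,\beta]$, and put
\[f(x)=\frac x2+\sum_B\xi_B\operatorname{dist}(x,\mathbb R\setminus B).\]
The slopes of $f$ lie in $[3/8,5/8]$. Form the balanced word whose $z$-th
letter is $\lfloor f(z)\rfloor-\lfloor f(z-1)\rfloor$. For each
$0\le i<n/16$, cut it at $16i$ or at $16i+8$ according to a fair coin. The
resulting \emph{groups} have length $8$, $16$ or $24$, and each contains both
letters at least three times. Apply an independent uniform permutation to each
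group. The result is $w$.

Let $h(x)$ be the number of $1$'s among the first $x$ letters of $w$, and let
$B^+$ be the set of positions within distance $25$ of $B$. Three properties
follow from the construction.
\begin{enumerate}
\item[(P1)] $|h(x)-f(x)|\le25$ for all $x$.
\item[(P2)] The tag $\nu_w(z)$ does not depend on $\xi_B$ unless $z\in B^+$.
\item[(P3)] If $x\in B$ is at distance at least $a>0$ from the ends of $B$,
then, given all choices but $\xi_B$, the value $f(x)$ is uniform on an
interval of length at least $2\beta a$.
\end{enumerate}

\begin{lemma}\label{lem:local}
Fix $J$ disjoint intervals of positions. For each, prescribe the allowed
numbers of $1$'s: one value if it has length $1$, and at most two otherwise.
The probability that $w$ obeys all prescriptions is $O(2^{-cJ})$, for an
absolute constant $c>0$.
\end{lemma}

\begin{proof}
Fix $f$. Keep $\Omega(J)-O(1)$ intervals whose right ends are at distance at
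least $100$ from each other and from $0$ and $n$. Reveal the cuts and
permutations from left to right. Consider a kept interval $I$ with right end
$x$. With conditional probability at least $1/2$, there is no cut at distance
less than $4$ from $x$. The group of $x$ then has at least $\min(|I|,4)$
positions in $I$, and at least four after it. As its permutation varies, the
number of $1$'s in $I$ takes at least two values, and at least three if
$|I|\ge2$. Each has probability at least $2^{-24}$. So each kept interval
violates its prescription with conditional probability at least $2^{-25}$.
\end{proof}

\subsection{Snapshots}

In a terminating run, trace each item backwards from its final cell through
the moves that copied it. This defines its \emph{home} at each time. Distinct
items have distinct homes, and a move changes at most one home.

Given a time and a set $F$ of positions, the \emph{snapshot} labels the home
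of item $z$ by its position $z$ if $z\in F$, and by its tag $\nu_w(z)$
otherwise. The other $K$ cells have no label.

\begin{lemma}\label{lem:snap}
There is a set $\mathcal S$ of at most $2^Q$ labelings, depending only on the
machine, for which the following holds with probability $1-o(1)$. Every run
with word $w$, read backwards in the case of split, has a chronological
sequence of snapshots in $\mathcal S$, with at most one step between
consecutive ones. Their sets $F$ increase from $\emptyset$ to
$\{1,\dots,n\}$, by at most $Q$ positions at a time, and each is a union of at
most $Q$ intervals.
\end{lemma}

\begin{proof}
\emph{Riffle and merge.} Both answers to every question are possible. Hence
every path of states from the start to a halt is a run, and produces an
interleaving.

A \emph{situation} is a state together with the set $H$ of homes. There are
$2^{O(K\log n)}$ situations. Fix one. Each run through it defines a
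\emph{past} $p$, the bijection from $H$ to the tags of the items held, and a
\emph{future} $g$, the bijection from final positions to $H$. Any past can be
spliced with any future, so $p\circ g$ is always an interleaving. In
particular, if some past gives two cells the same letter, then all futures put
these cells in the same order.

Given two pasts $p,p'$, call a cell \emph{even} if they give it the same
letter, and \emph{odd} otherwise. An even cell and an odd cell have equal
letters under $p$ or under $p'$, so all futures put them in the same order.
Hence the sequence of parities along the output is the same for all futures,
and each maximal stretch of equal parity is filled from the same set of cells.

Cut the positions wherever the parity changes for some pair $p,p'$. This
divides them into \emph{segments} that depend only on the situation. Each
segment $I$ is filled from a fixed set of cells $H_I$, on which any two pasts
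have equal or complementary letters. So the number of $1$'s in $I$ has at most
two possible values. By Lemma~\ref{lem:local} and a union bound, with
probability $1-o(1)$ every situation on a run with word $w$ has $O(K\log n)$
segments of length at least $2$.

Let $F$ be the union of the segments of length $1$. The situation determines
the homes of these positions. For a longer segment $I$, one bit determines the
letters on $H_I$. The value of $h$ just before $I$ then determines the tags,
because the order of cells with equal letters is known. Thus the snapshot
belongs to a fixed set $\mathcal S$ of size $2^{O(K\log^2n)}$.

The sets $F$ increase. Indeed, suppose $p,p'$ cause a cut at some time.
Continuing both with the rest of the actual run gives two runs through the
next situation, which cause the same cut. Add the snapshots with $F=\emptyset$
at the start and $F=\{1,\dots,n\}$ at the end; neither depends on $w$.

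Let two consecutive snapshots have sets $F\subseteq F'$. All but at most one
of the items in $F'\setminus F$ have the same home in both, so their letters
can be read from the pair. There are $2^{O(K\log^2n)}=2^{o(Q)}$ choices of a
pair and an exceptional item. Lemma~\ref{lem:local}, with intervals of
length~$1$, shows that with probability $1-o(1)$ we always have
$|F'\setminus F|\le Q$.

\emph{Split.} Let $F$ be the set of positions not yet asked about. Backwards
in time, it grows by at most one position per step. For $a\in\{0,1\}$,
consider the continuation of the run in which all items of $F$ have letter
$a$. Record the following $O(K\log n)$ bits:
\begin{itemize}
\item the state, the $K$ cells that are not homes, and for each of these the
home, if any, that holds the same item;
\item the number of items of each letter asked about so far;
\item the indices and answers of the repeated questions in both continuations.
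\end{itemize}
From this record we can simulate both continuations. We learn which homes hold
items of $F$, and we learn two final arrays. In continuation $a$, the items of
$F$ and the other items of letter $a$ end up together, in their original
order. So we obtain the letter of each item outside $F$, the order among those
of each letter, and the set of items that precede each item of $F$.

The record therefore determines $F$, the homes of its positions, and the
number of $1$'s in each maximal interval of its complement. By
Lemma~\ref{lem:local} and a union bound over records, with probability
$1-o(1)$ there are always $O(K\log n)$ such intervals. The values of $h$ at
their ends determine the remaining tags. Again the snapshot has
$2^{O(K\log^2n)}$ possible values.
\end{proof}

\subsection{Expansion}

This subsection does not involve the machine. Let $\Pi$ be the least power of
two that is at least $\log^8n$, and put
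\[d=16\log Q+1,\qquad M=\lfloor\log d\rfloor+2,\qquad R=Q^{12}\Pi^M.\]
Then $d=O(\log n)$ and $(7/8)^{d-1}\le Q^{-3}$. Fix a power of two $\ell$ with
$2^9R\le\ell\le n$, and put
\[r_i=\frac{\ell}{Q^2\Pi^i}\quad(0\le i\le M),\qquad
\gamma=\frac\ell R=\frac{r_M}{Q^{10}}.\]
A \emph{tile} is a dyadic interval of length $\gamma$. By (P1), each letter
occupies at least a quarter of each tile.

Fix a union of tiles $X$ that forms at most $2Q$ intervals, with
$\ell/2\le|X|\le2\ell$. Fix an injective partial map $\psi$ from tags to $X$.
We study the random injective partial map
\[G=\psi\circ\nu_w\colon X\to X.\]
Throughout the subsection we condition on the cuts, the permutations, and all
$\xi_B$ with $|B|>r_0$. Note that for $r\le r_0$, the set $X$ meets
$O(\ell/r)$ dyadic intervals of length $r$.

A \emph{zigzag} starts at a uniform point of $X$ and applies a fixed list of
operations. Each operation is $G$, or $G^{-1}$, or a \emph{redraw}, which
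replaces the point by a uniform point of its tile. The zigzag dies if an
operation is undefined. Its \emph{sites} are the inputs of its operations $G$
and the outputs of its operations $G^{-1}$. A site is \emph{$r$-isolated} if
it is at distance more than $r$ from all the other sites.

\begin{lemma}\label{lem:zigzag}
Let $\gamma\le s\le r\le r_0$, and fix $i$. The probability that a zigzag
survives, ends within $s$ of its start, and has an $r$-isolated $i$-th site is
$O(\sqrt{s/r}\,\log n)$.
\end{lemma}

\begin{proof}
Implement each redraw as a cyclic rotation of all tiles by a uniform amount,
and fix these amounts. Every operation is now injective, so, given $w$, a
zigzag is determined by its $i$-th site $u$. It suffices to bound the average,
over $u\in X$, of the probability that the zigzag with site $u$ has the stated
properties.

Let $\eta=\sqrt{s/r}$, and let $B\ni u$ be the dyadic interval with length in
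$(r/4,r/2]$. Only $O(\eta\ell)$ points $u$ are within $\eta r$ of an end of
their interval. For any other $u$, condition on everything but $\xi_B$. By
(P2), $G$ is then known outside $B^+$, and by isolation all the other sites
must lie outside $B^+$.

The $i$-th site divides the zigzag into two parts, one attached to $u$ and one
to $G(u)$. The first part is known, so one end of the zigzag is known. This
leaves at most $2s+1$ choices for the other end. Each determines at most one
value of $G(u)$, hence of $\nu_w(u)$, hence of $h(u)$. By (P1) and (P3), each
value has probability $O(1/(\beta\eta r))$. The total is
$O(\eta+s/(\beta\eta r))=O(\eta\log n)$.
\end{proof}

A \emph{walk} is a zigzag $z_0,\dots,z_d$ in which $z_{i+1}$ is uniform in the
tile of $G(z_i)$. Its sites are $z_0,\dots,z_{d-1}$. By injectivity, given
$w$, each $z_i$ takes each value with probability at most $1/|X|$. So
Lemma~\ref{lem:zigzag} also applies to portions of a walk. A surviving walk is
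\emph{good} if:
\begin{enumerate}
\item[(G1)] its points are at distance more than $r_{M-1}$ from each other;
\item[(G2)] for each $i<d$, at most $7/8$ of the points in the tile of $z_i$
are mapped by $G$ to within $3r_M$ of the walk.
\end{enumerate}

\begin{lemma}\label{lem:good}
The probability that a walk survives and is not good is $O(1/\log n)$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\Pi^{-1/2}\log n$, so that $d^2\varepsilon=O(1/\log n)$.

For (G1), put $\rho(0)=r_0$ and $\rho(t)=r_{1+\lfloor\log t\rfloor}$ for
$1\le t\le d$. Then $\rho(\lfloor t/2\rfloor)=\Pi\rho(t)$. If (G1) fails,
choose $i$ and $t\ge1$ with $|z_i-z_{i+t}|\le\rho(t)$ and $t$ minimal. In the
portion from $z_i$ to $z_{i+t}$, the site $z_{i+\lfloor t/2\rfloor}$ is at
most $\lfloor t/2\rfloor$ steps from every other site. By minimality it is
$\Pi\rho(t)$-isolated. Lemma~\ref{lem:zigzag} and a union bound over $i,t$
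give probability $O(d^2\varepsilon)$.

For (G2), let $z_i'$ be a new uniform point in the tile of $z_i$. We claim
that, for each $i<d$ and $j\le d$, the following event has probability
$O(\varepsilon)$: the walk satisfies (G1), the letters at $z_i$ and $z_i'$
differ, and $|G(z_i')-z_j|\le3r_M$.

If $j\le i$, follow the walk from $z_j$ to $z_i$, redraw to $z_i'$, and apply
$G$. If $j\ge i+2$, start at $G(z_i')$, apply $G^{-1}$, redraw to $z_i$, and
follow the walk to $z_j$. The site $z_i'$ in the first zigzag, and $z_{i+1}$
in the second, is $(r_{M-1}/2)$-isolated. So Lemma~\ref{lem:zigzag} proves the
claim in these cases.

If $j=i+1$, put $s=4r_M$, $r=r_{M-1}$ and $\eta=\sqrt{s/r}$. We count the
pairs $u,v$ in a common tile with $w_u=1$, $w_v=0$ and $|G(u)-G(v)|\le s$.
There are $O(\eta\ell\gamma)$ pairs with $u$ within $2\eta r$ of a multiple of
$r$. For any other pair, let the tags be $(1,a)$ and $(0,b)$. Then
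$a+b=h(u)+v-h(v)$ lies between $u$ and $v$. So $a+b$ is at distance at least
$\eta r$ from the multiples of $r$, and by (P1),
\[|f(a+b)-a|\le\gamma+25.\]
For fixed $a,b$, this has probability $O(\gamma/(\beta\eta r))$ by (P3). As
$\psi$ is injective, only $O(\ell s)$ pairs $a,b$ have
$|\psi(1,a)-\psi(0,b)|\le s$. The expected number of pairs $u,v$ is therefore
$O(\varepsilon\ell\gamma)$. Each equals $\{z_i,z_i'\}$ with probability
$O(1/(\ell\gamma))$, and the claim follows.

At least a quarter of the tile of $z_i$ has the letter opposite to that of
$z_i$. So if a walk satisfies (G1) and violates (G2) at $i$, one of the events
of the claim has occurred with conditional probability at least $1/8$. Such
walks thus have probability $O(d^2\varepsilon)$.
\end{proof}

\begin{lemma}\label{lem:expand}
With probability at least $1-2^{-3Q}$, the following holds. For every
partition of the tiles of $X$ into classes of at most $2Q^2$ tiles, at least
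$\ell/(32d)$ points $z\in X$ have $G(z)$ undefined or outside the class
of~$z$.
\end{lemma}

\begin{proof}
Start two walks $y,z$ in the same uniform tile, independently given this tile
and $w$. Let $\kappa$ be the probability that both are good and end in the
same tile. We first show that $\kappa=O(Q^{-3})$.

The reverse of $y$, followed by a redraw and by $z$, has the law of a zigzag:
in either direction, each possible value of $y$ has probability
$|X|^{-1}\gamma^{-d}$. On our event, this zigzag ends within $\gamma$ of its
start. By Lemma~\ref{lem:zigzag}, the case where it has an $r_M$-isolated site
contributes $O(dQ^{-5}\log n)=O(Q^{-3})$.

Otherwise, by (G1), every site of either walk is within $r_M$ of a site of the
other. Fix $w$ and $z$, and let $U$ be the set of points within $2r_M$ of a
site of $z$. Then $G(y_i)\in U$ for $0\le i\le d-2$. Also, all of $U$ is
within $3r_M$ of the walk $y$. So by (G2), $G$ maps at most $7/8$ of the tile
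of $y_i$ into $U$. Given the earlier steps, $y_i$ is uniform in its tile.
Hence the conditional probability that its tile has this property and that
$G(y_i)\in U$ is at most $7/8$. This case contributes at most
$(7/8)^{d-1}\le Q^{-3}$.

Let $\Phi(w)$ be the minimum, over partitions, of the number of points counted
in the lemma. If $\Phi(w)\le|X|/(4d)$, then, for a minimizing partition, a
walk survives and stays in its class with probability at least $3/4$. By
Lemma~\ref{lem:good}, outside a set of words of probability $o(1)$, it is then
good and stays in its class with probability at least $1/2$. For such a word,
the Cauchy--Schwarz inequality shows that $y$ and $z$ are good and end in the
same tile with probability at least $(1/2)^2/(2Q^2)$. Therefore
\[\Pr\bigl(\Phi\le|X|/(4d)\bigr)\le o(1)+8Q^2\kappa=o(1),\]
and $\mathbb E\Phi\ge\ell/(16d)$.

By (P2), changing $\xi_B$ changes $\Phi$ by at most $c_B=|B^+\cap X|$. Among
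intervals of a given length $r$, we have $c_B\le r+50$ and $\sum c_B=O(\ell)$.
So $\sum_{|B|\le r_0}c_B^2=O(r_0\ell)=O(\ell^2/Q^2)$. McDiarmid's inequality
gives
\[\Pr\bigl(\Phi<\ell/(32d)\bigr)\le\exp\bigl(-\Omega(Q^2/d^2)\bigr)
\le2^{-3Q}.\qedhere\]
\end{proof}

\subsection{Number of moves of any machine}

Take a run with word $w$ and $W$ moves, and its snapshots from
Lemma~\ref{lem:snap}. The \emph{date} of a transition between consecutive
snapshots is the size of $F$ before it. The transition \emph{touches} a cell
if it changes, adds or removes its label. It is an \emph{event} for an item if
it changes the home or the label of that item. There are at most $2W+n$
touches in all.

Use the scales $\ell=2^9R^j\le n$, for $j\ge1$, with $\gamma=\ell/R$ and
$\delta=Q^2\gamma$. A \emph{window} consists of the transitions with dates in
$[i\ell,(i+1)\ell)$, where $0\le i<n/\ell$. It is divided in the same way into
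\emph{periods} of $\delta$ dates. A \emph{link} of the window is a pair of
consecutive touches of one cell that lie in different periods of the window.
The windows and periods of all scales are nested, so a pair of touches is a
link of at most one window. We show that every window has $\Omega(\ell/d)$
links.

\paragraph{The pairing.}
Fix a window with $N$ links, and let $Y$ be the set of positions that enter
$F$ during it. It forms at most $2Q$ intervals, and its size is within $Q$ of
$\ell$. For $z_0\in Y$, define a \emph{chain} by letting $z_{i+1}$ be the item
whose home at the end of the window is the home of $z_i$ at the start. Stop on
reaching an item $z_m\in Y$ with $m\ge1$.

The successor map is injective. So every chain stops or reaches a cell without
a label, each cell is used by at most one chain, and each item by at most two.
At most $K$ chains reach a cell without a label. For the others, put
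$\psi(\nu_w(z_0))=z_m$. Items outside $Y$ keep their labels throughout the
window. Hence $Y$ and the injective map $\psi$ are determined by its first and
last snapshots alone.

Let $X$ be the union of the tiles contained in $Y$, and restrict $\psi$ to the
tags that it maps into $X$. There are at most $2^{2Q}$ pairs of snapshots and
$\log n$ scales. By a union bound, with probability $1-o(1)$ the conclusion of
Lemma~\ref{lem:expand} holds in every window. Fix a word for which this and
Lemma~\ref{lem:snap} both hold.

\paragraph{Counting links.}
At most $N$ cells are touched in two periods of the window. At most $N$ items
have events in two periods, since two consecutive events of an item are
consecutive touches of the home it occupies in between. Discard the at most
$3N$ chains that use such a cell or item, and the at most $K$ chains that
reach a cell without a label.

In a remaining chain, if $z_{i+1}\ne z_i$, then an event of each touches the
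cell that passes from one to the other. So all events of the items of the
chain lie in one period. In particular, $z_0$ and $z_m$ enter $F$ in the same
period.

The positions that enter $F$ in one period form at most $2Q$ intervals, of
total size at most $\delta+Q$. Let the tiles contained in these intervals form
one class, and let each remaining tile of $X$ be a class by itself. Every
class has at most $2Q^2$ tiles. At most $(\ell/\delta)\cdot4Q\gamma=4\ell/Q$
points of $Y$ lie outside the classes of the periods, and at most $8\ell/Q$
chains start or end at such a point. Every other remaining chain has
$G(z_0)=z_m$ in the class of $z_0$. By Lemma~\ref{lem:expand},
\[\frac{\ell}{32d}\le3N+K+\frac{8\ell}{Q}.\]
Since $K\le\ell/Q$ and $d=O(\log Q)$, we obtain $N=\Omega(\ell/d)$.

Each scale has $n/\ell$ windows. Summing over windows and scales gives
\[2W+n=\Omega\Bigl(\frac nd\Bigl\lfloor\frac{\log n-9}{\log R}\Bigr\rfloor\Bigr),\]
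where $d=O(\log K)$ and $\log R=O(\log K+\log\log K\cdot\log\log n)$. Finally,
the word $1^{n/2}0^{n/2}$ displaces every item, so some run makes at least $n$
moves. The two bounds together prove Theorem~\ref{thm:worst}(b).

\begin{thebibliography}{99}\small
\bibitem{BBHL} A. Bacher, O. Bodini, A. Hollender and J. Lumbroso.
MergeShuffle: a very fast, parallel random permutation algorithm.
arXiv:1508.03167, 2015.
\bibitem{DD} K. Dudzi\'nski and A. Dydek. On a stable minimum storage merging
algorithm. \emph{Inform. Process. Lett.} 12, 1981.
\bibitem{EM} J. Ellis and M. Markov. In situ, stable merging by way of the
perfect shuffle. \emph{Comput. J.} 43, 2000.
\bibitem{ES} J. Ellis and U. Stege. Correction to: A practical, provably
linear time, in-place and stable merge algorithm via the perfect shuffle.
arXiv:2004.02035, 2020.
\bibitem{GM} A. Garsia and S. Milne. A Rogers--Ramanujan bijection.
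\emph{J. Combin. Theory Ser. A} 31, 1981.
\bibitem{GKP} V. Geffert, J. Katajainen and T. Pasanen. Asymptotically
efficient in-place merging. \emph{Theoret. Comput. Sci.} 237, 2000.
\bibitem{GS} M. Goodrich and V. Sridhar. Raiders of the lost log: synchronous
parallel in-place models and algorithms. arXiv:2606.15969, 2026.
\bibitem{HM} C. Hutton and A. Melrod. Encoding schemes for parallel in-place
algorithms. arXiv:2503.06999, 2025.
\bibitem{ISO} ISO/IEC 14882. \emph{Programming Languages: C++}, clause
[alg.partitions].
\bibitem{Jain} P. Jain. A simple in-place algorithm for in-shuffle.
arXiv:0805.1598, 2008.
\bibitem{KP} J. Katajainen and T. Pasanen. Stable minimum space partitioning
in linear time. \emph{BIT} 32, 1992.
\bibitem{Kro} M. Kronrod. An optimal ordering algorithm without a field of
operation. \emph{Dokl. Akad. Nauk SSSR} 186, 1969.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In
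\emph{Surveys in Combinatorics}, 1989.
\bibitem{MNW} F. Moltmann, T.-V. Nakajima and S. Wild. Virtual-memory
Powersort. arXiv:2605.27147, 2026.
\bibitem{PD} M. P\u{a}tra\c{s}cu and E. Demaine. Logarithmic lower bounds in
the cell-probe model. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{Pen} M. Penschuck. Engineering shared-memory parallel shuffling to
generate random permutations in-place. arXiv:2302.03317, 2023.
\bibitem{Rao} C. R. Rao. Generation of random permutations of given number of
elements using random sampling numbers. \emph{Sankhy\=a A} 23, 1961.
\bibitem{San} M. Sandelius. A simple randomization procedure.
\emph{J. Roy. Statist. Soc. B} 24, 1962.
\bibitem{Sie} C. Siebert. Simple in-place yet comparison-optimal Mergesort.
arXiv:2509.24540, 2025.
\bibitem{Ste} A. Stepanov. Partition and related functions. Lecture notes,
stepanovpapers.com, 2005.
\bibitem{TZ} R. Tarjan and U. Zwick. Optimal resizable arrays.
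\emph{SIAM J. Comput.} 53, 2024.
\end{thebibliography}

\end{document}
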